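# Which regressions must be sparse? Treatment effects with high-dimensional controls as a hidden confounding problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fixed number of equations with $p$ controls, where some equations are $s$-sparse in the controls and the others are unrestricted. Assume sub-Gaussian tails, a restricted eigenvalue condition and $s\log p/n\to0$. From $3n$ observations we construct a residual covariance matrix that matches, up to an error of order $n^{-1/2}+s\log p/n$, the covariance in a model where hidden confounders enter only the non-sparse equations. The construction does not need to know which equations are sparse. A converse holds when $p\ge4n$ and either $s\le\sqrt n/\log p$ or $s\le p^{1/2-c_0}$ for some $c_0>0$. The minimax error for any bounded parameter of the partial covariance matrix is then the modulus of continuity of the hidden confounder model, up to constants in its arguments. With one instrument, exactly two of the fifteen pairs of standard regressions are insufficient, when assumed sparse, for uniformly consistent estimation of the treatment effect.

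*Keywords:* Double selection; Hidden confounding; High dimensionality; Instrumental variable; Minimax rate; Treatment effect

## 1. Introduction

An observational estimate of a treatment effect is credible only after adjustment for confounders, and the candidate controls often outnumber the observations. Adjustment is then usually justified by sparsity. A model with several equations offers many regressions that could be assumed sparse, and methods differ in which ones they use. Belloni et al. (2014) select controls from the regressions of the outcome and of the treatment. For an endogenous treatment, Belloni et al. (2012) select instruments, and Chernozhukov et al. (2015) select instruments and controls through three regressions. The double selection instrumental variable (DS-IV) estimator of Zhong et al. (2021) uses two: the outcome on the controls, and the first stage. Since sparsity is a fragile assumption (Kolesár et al., 2023), one would like to know which of these regressions really have to be sparse.

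Sharp answers are known for particular parameters. For one regression coefficient, the optimal rate is $n^{-1/2}+s\log p/n$ when only the outcome equation is sparse (Cai and Guo, 2017), and also when only the treatment equation is sparse (Bradic et al., 2022). Bradic et al. (2019) find the root-$n$ boundary for this coefficient under approximate sparsity, which we do not treat. Verzelen and Gassiat (2018) show that the residual variance of a dense regression cannot be estimated when $p$ is large and the design covariance is unknown. The view that an unrestricted high-dimensional confounder cannot be adjusted for goes back at least to Robins and Ritov (1997).

This paper gives one answer for all patterns of exact sparsity among a fixed number of variables, and for all bounded parameters of their partial covariance matrix. The rule is to *treat the controls as observed in the sparse equations and as unobserved in the others.* We assume sub-Gaussian tails, a restricted eigenvalue condition and $s\log p/n\to0$. A three-step algorithm then reduces the data to a covariance matrix from the resulting hidden confounder model (Theorem 3.1). If $p\ge4n$ and $s$ satisfies one of the bounds in the abstract, no method can improve on this reduction beyond constants (Theorem 3.2). If $s\log p=o(\sqrt n)$, smooth identification formulas with nondegenerate variance can be used with their ordinary standard errors (Theorem 3.3). As applications, we classify all sparsity patterns of the six standard regressions in the one-instrument model, and we give a necessary and sufficient graphical criterion for total effects in path models with uncorrelated errors.

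The closest results are those of Cai and Guo (2017) and Bradic et al. (2022), where the estimator is built for one parameter and one known sparse equation. The new difficulty is that a sparse equation is a combination such as $y-\alpha d$, whose coefficients are unknown and need not be identified. The variables in it may all be dense. Because the Lasso is nonlinear, residualizing them one at a time need not preserve the sparse combination.

Section 2 describes the algorithm, Section 3 states the general theorems, and Section 4 applies them. Proofs are in Appendix A. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_0,\|\cdot\|_1,\|\cdot\|_\infty$ as usual. For $g,h\in\mathbb R^n$, let $\langle g,h\rangle=g'h/n$ and $\|g\|_n^2=\langle g,g\rangle$. The standard basis of $\mathbb R^m$ is $\iota_1,\dots,\iota_m$.

## 2. Methodology

Let $u\in\mathbb R^m$ collect the variables of interest, with $m\ge2$ fixed, and let $x\in\mathbb R^p$ be the controls. We observe $3n$ independent copies of $(u,x)$. Write

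$$u=f(x)+e,\qquad f(x)=\mathrm E(u\mid x),\qquad \Omega(x)=\mathrm E(ee'\mid x),\qquad \Omega=\mathrm E\,\Omega(x). \tag{2.1}$$

Call $a\in\mathbb R^m$ a *sparse direction* if $a'f(x)=x'\beta(a)$ almost surely for some $\beta(a)$ with $\|\beta(a)\|_0\le s$. In other directions $f$ may be dense or nonlinear.

The leading example is $u=(y,d,w)'$, consisting of an outcome, a treatment and an instrument. The treatment effect is $\alpha=\Omega_{yw}/\Omega_{dw}$, and the first-stage slope is $\delta=\Omega_{dw}/\Omega_{ww}$. Each standard regression is sparse in the controls exactly when the corresponding direction in Table 1 is sparse.

**Table 1.** The six regressions of the instrumental variable model.

| Label | Regression | Direction |
|---|---|---|
| $\mathsf Y$ | $y$ on $x$ | $(1,0,0)'$ |
| $\mathsf D$ | $d$ on $x$ | $(0,1,0)'$ |
| $\mathsf W$ | $w$ on $x$ | $(0,0,1)'$ |
| $\mathsf S$ | structural equation | $a_{\mathsf S}=(1,-\alpha,0)'$ |
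| $\mathsf F$ | first stage, $d$ on $(w,x)$ | $a_{\mathsf F}=(0,1,-\delta)'$ |
| $\mathsf R$ | reduced form, $y$ on $(w,x)$ | $a_{\mathsf R}=(1,0,-\alpha\delta)'$ |

For a subspace $A\subset\mathbb R^m$, define

$$\mathcal D_K(A)=\{D:\ 0\preceq D\preceq KI,\ \ Da=0\text{ for all }a\in A\}.$$

The *hidden confounder model* consists of the matrices $\Omega+D$ with $D\in\mathcal D_K(A)$. These are the covariances of $e+h$, where the unobserved vector $h$ is independent of $e$ and enters no equation in $A$.

Split the sample into three folds of size $n$, with data matrices $(U_k,X_k)$. Let $\lambda=C_\lambda\sqrt{\log p/n}$, and let $L\ge1$ be an integer. The constants $C_\lambda$ and $C_0$ are specified in Section 3.

**Step 1 (selection).** Take a finite $n^{-1/2}$-net of the unit sphere of $\mathbb R^m$. For each $a$ in the net, compute

$$\bar b(a)\in\arg\min_b\ \tfrac12\|U_1a-X_1b\|_n^2+2\lambda\|b\|_1 .$$

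Keep the directions with $\|\bar b(a)\|_0\le C_0s$. If they span a space of dimension $k$, choose $k$ of them, $a_1,\dots,a_k$, whose parallelepiped has the largest volume. Let $\widehat I$ be the union of the supports of $\bar b(a_1),\dots,\bar b(a_k)$. Let $\widetilde B\in\mathbb R^{p\times m}$ be the least squares coefficient of $U_1$ on the controls in $\widehat I$, with zero rows elsewhere.

**Step 2 (balancing).** Put $\widehat\xi=X_2'(U_2-X_2\widetilde B)/n$, $X=X_3$ and $\widetilde U=U_3-X\widetilde B$. For a unit vector $o$ and $t\ge2\lambda$, let

$$b_t(o)\in\arg\min_b\ \tfrac12\|Xb\|_n^2-b'\widehat\xi o+t\|b\|_1,\qquad v_t(o)=Xb_t(o), \tag{2.2}$$

with $b_t(o)=0$ if there is no minimizer. Let $t_*$ minimize $t\sum_{k=1}^m\|b_t(\iota_k)\|_1$ over $t\in\{2\lambda4^l:0\le l<L\}$. Define

$$\widehat t=6\sqrt m\,t_*,\qquad z(o)=v_{\widehat t}(o)-v_{4\widehat t}(o),\qquad \zeta(o)=\widetilde U'z(o)/n .$$

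**Step 3 (rotation).** Start from $M=n^{-2}I_m$. Write $M=\sum_{j=1}^m\nu_j^2o_jo_j'$, with $\nu_j>0$ and the $o_j$ orthonormal. If $|o_j'\zeta(o_j)|>2^m\nu_j$ for some $j$, replace $M$ by $\{M+\zeta(o_j)\zeta(o_j)'\}/2$ and repeat, for at most $n$ rounds. With the final basis, set

$$\widehat B=\sum_{j=1}^m b_{\widehat t}(o_j)o_j',\qquad R=\widetilde U-X\widehat B,\qquad \widehat\Omega=R'R/n . \tag{2.3}$$

**Remark.** Step 1 removes the large coefficients of all sparse equations. Step 2 makes the residuals nearly orthogonal to every control. Step 3 finds coordinates in which this balancing barely changes any sparse equation. It relies on two properties of $z(o)$: it is nearly orthogonal to every sparse combination, and its inner product with $\widetilde Uo$ bounds the $\ell_1$-norm of the fit in direction $o$, up to noise. For fixed $m$, the algorithm solves polynomially many convex programs.

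Several ingredients are borrowed. Program (2.2) is the minimum distance Lasso of Chernozhukov et al. (2022), and is dual to balancing programs of the type in Javanmard and Montanari (2014). Cross moments from a separate fold are used by Bradic et al. (2019, 2022). The largest-volume choice is a barycentric spanner (Awerbuch and Kleinberg, 2008), and the update of $M$ resembles ellipsoidal rounding (Khachiyan, 1996).

## 3. Theoretical properties

Throughout, $n\to\infty$, $p\ge n$, $s\ge m$ and $s\log p/n\to0$. Put

$$r_n=n^{-1/2}+s\log p/n,\qquad \Sigma=\mathrm E(xx').$$

Fix $\kappa\ge2$ and a sequence $\mu_n\to\infty$ with $\mu_ns\log p/n\to0$. We use the following conditions, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

(A) For all $b$, $\|b'x\|_{\psi_2}\le\kappa(b'\Sigma b)^{1/2}$. If $\|b\|_1^2\le\mu_ns\|b\|^2$, then $\kappa^{-1}\|b\|^2\le b'\Sigma b\le\kappa\|b\|^2$.

(B) For all unit $a$, $\|a'f(x)\|_{\psi_2}\le\kappa$ and $\mathrm E[\exp\{(a'e)^2/\kappa^2\}\mid x]\le2$.

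(C) Every element of the subspace $A\subset\mathbb R^m$ is a sparse direction.

Condition (A) is a restricted eigenvalue condition and assumes no sparsity of $\Sigma^{-1}$. Condition (B) allows heteroskedasticity and discrete variables. Taking $A$ to be a subspace in (C) loses nothing, because the span of any set of $s$-sparse directions consists of $ms$-sparse directions.

We take $C_0=144\kappa^2$ and a sufficiently large $C_\lambda=C_\lambda(\kappa,m)$. Thus the algorithm uses the bounds $s$ and $\kappa$, but not $A$. Let $\mathcal P_n(\Omega,A;\kappa)$ be the set of laws that satisfy (A)–(C) and have partial covariance $\Omega$. Lemma 3.1 and Theorem 3.1 hold uniformly over all these laws for fixed $\kappa$.

**Lemma 3.1** (Simultaneous selection). *Under (A)–(C), with probability tending to one, $\|\widetilde B\|\le C$ and $\|\beta(a)-\widetilde Ba\|_1\le Cs\lambda$ for all unit $a\in A$. Here $C$ depends only on $\kappa$ and $m$.*

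**Theorem 3.1** (Reduction to hidden confounding). *Under (A)–(C), there are a constant $K=K(\kappa,m)$ and a random matrix $\widehat D\in\mathcal D_K(A)$ such that*

$$\|\widehat\Omega-\Omega-\widehat D\|=O_p\big(n^{-1/2}+4^Ls\log p/n\big).$$

*In particular, the error is $O_p(r_n)$ when $L=1$.*

The matrix $\widehat D$ need not be small. It is the confounding that remains in the non-sparse equations, and the next theorem shows that it cannot be avoided.

A *specification* is a nonempty set $\Theta$ of triples $\theta=(\Omega,A,\tau)$ on which the real target $\tau$ is bounded and $\kappa_0^{-1}I\preceq\Omega\preceq\kappa_0I$ for a constant $\kappa_0$. It may restrict $\Omega$ in any way. It may let $A$ depend on $\Omega$, as in Table 1, or leave open which equations are sparse. Following Donoho and Liu (1991), define the modulus of continuity

$$\omega_K(r)=\sup\big\{|\tau_1-\tau_2|:\ \theta_1,\theta_2\in\Theta,\ D_k\in\mathcal D_K(A_k),\ \|\Omega_1+D_1-\Omega_2-D_2\|\le r\big\}.$$

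It involves only $m\times m$ matrices. Below, $\sup_{\theta,P}$ runs over $\theta\in\Theta$ and $P\in\mathcal P_n(\Omega,A;\kappa)$.

**Theorem 3.2** (Minimax characterization). *Let $\Theta$ be a specification.*

*(i) For every $\kappa$, there are $K$ and an estimator $\widehat\tau$, depending on the data only through $\widehat\Omega$, such that*

$$\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_{\theta,P}P\{|\widehat\tau-\tau|>\omega_K(Cr_n)\}=0 .$$

*(ii) Suppose that, for a fixed $c_0>0$,*

$$p\ge4n,\qquad\text{and}\qquad s\log p\le\sqrt n\ \text{ or }\ s\le p^{1/2-c_0}. \tag{3.1}$$

*For every $K$, there are $\kappa$ and $c>0$ such that, for all large $n$,*

$$\inf_{\widehat\tau}\ \sup_{\theta,P}P\{|\widehat\tau-\tau|\ge\omega_K(cr_n)/3\}\ge1/3 .$$

*This remains true if $P$ is restricted to jointly Gaussian laws. If $p/n^2\to\infty$, it remains true under the further restriction $\Sigma=I_p$.*

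The two bounds differ only in numerical factors, in the constant multiplying $r_n$, and in the relation between $K$ and $\kappa$. Since $f$ is linear for Gaussian laws, knowing that the dense equations are linear does not help. For $p$ between $4n$ and $n^2$, our least favorable designs satisfy (A) but have $m$ very small eigenvalues. We make no claim in that range for designs whose entire spectrum is bounded below.

**Corollary 3.1.** *Assume (3.1), and let $\Theta$ be a fixed compact specification, with subspaces identified with their projection matrices. A uniformly consistent estimator of $\tau$ exists for every $\kappa$ if and only if $\tau$ is identified in the hidden confounder model, that is, $\omega_K(0)=0$ for every $K$.*

For inference, let $\varphi$ be a fixed twice continuously differentiable function on an open set $\mathcal O$ of symmetric matrices, with symmetric gradient $\nabla\varphi$. Let $\widehat\sigma^2$ be the sample variance of $R_i'\nabla\varphi(\widehat\Omega)R_i$, where $R_i'$ is the $i$th row of $R$. This is the usual delta method variance, computed as if no selection had occurred. The last condition says that $\varphi$ identifies $\tau$.

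(D) There is a linear space $\mathcal L$ of symmetric matrices such that $\varphi=\tau$ on $\mathcal O\cap(\Omega+\mathcal L)$. It contains every symmetric matrix that annihilates $A$, and it contains $\Omega(x)-\Omega$ almost surely.

The requirement on $\Omega(x)$ is empty under homoskedasticity. In the instrumental variable model it follows from validity of the instrument given $x$.

**Theorem 3.3** (Asymptotic normality). *Consider any sequence of laws satisfying (A)–(D). Suppose that $L\to\infty$ and $4^Ls\log p/\sqrt n\to0$. Suppose also that $\widehat\Omega$ lies in a fixed compact subset of $\mathcal O$ with probability tending to one, and that $1/\widehat\sigma=O_p(1)$. Then*

$$\sqrt n\{\varphi(\widehat\Omega)-\tau\}/\widehat\sigma\to N(0,1)\quad\text{in distribution.}$$

A suitable $L$ exists whenever $s\log p=o(\sqrt n)$. Formulas $\varphi$ can be taken from the literature on linear models with hidden variables, such as the half-trek criterion (Foygel et al., 2012; Mareis et al., 2026). We do not claim that the resulting variance is efficient.

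## 4. The treatment effect in instrumental variable and path models

Let $u=(y,d,w)'$ and fix $\kappa_0\ge10$. Let $\Omega$ range over all matrices with eigenvalues in $[\kappa_0^{-1},\kappa_0]$ and $|\Omega_{dw}|\ge\kappa_0^{-1}$, so that the instrument is strong given the controls. A *pattern* is a set of regressions from Table 1 that are assumed $s$-sparse. Run the algorithm with sparsity bound $3s$ and $L=1$, and put

$$\widehat\alpha=\widehat\Omega_{yw}\widehat\Omega_{dw}\big/\max(\widehat\Omega_{dw}^2,\kappa_0^{-2}). \tag{4.1}$$

**Corollary 4.1.** *Assume (3.1), and (A) and (B) with $\kappa$ sufficiently large.*

*(i) Suppose the pattern is contained in $\{\mathsf S\}$, in $\{\mathsf Y,\mathsf F\}$ or in $\{\mathsf D,\mathsf R\}$. Then, for large $n$, every estimator of $\alpha$ errs by at least $1/6$ with probability at least $1/3$ under some Gaussian law in the model.*

*(ii) For every other pattern, $\widehat\alpha-\alpha=O_p(r_n)$ uniformly, and this rate is minimax optimal.*

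The same estimator serves all patterns in (ii). The instrument regression is the only one that suffices alone, and thirteen of the fifteen pairs suffice. A sparse structural equation alone does not, because dense confounding can cancel the first stage.

One of the two failing pairs, $\{\mathsf Y,\mathsf F\}$, is the pair from which DS-IV selects. Under it, $\Omega_{yw}$ and $\delta$ can be estimated, but the scale $\Omega_{ww}$ in $\alpha=\Omega_{yw}/(\delta\Omega_{ww})$ cannot. The sparsity that Zhong et al. (2021) assume is $\{\mathsf S,\mathsf F\}$, which is sufficient. Under (3.1), however, uniform root-$n$ consistency for that pattern requires $s\log p=O(\sqrt n)$. The next result covers their model with many instruments.

**Corollary 4.2.** *Let $y=\alpha d+x'\beta+\varepsilon$ and $d=w'\delta+x'\gamma+\upsilon$, where $w$ has any dimension, $\beta$ and $\gamma$ are $s$-sparse, and $\varepsilon,\upsilon$ have mean zero given $(w,x)$. Suppose that $\mathrm E\,\mathrm{Var}(w'\delta\mid x)$ is bounded away from zero. Let $\widehat\delta$ come from an additional independent sample and satisfy $\mathrm E\{(w'\widehat\delta-w'\delta)^2\mid\widehat\delta\}=o_p(1)$.*

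*Take $u=(y,d,w'\widehat\delta)'$ and $\varphi(\Gamma)=\Gamma_{13}/\Gamma_{23}$, and suppose that (A) and (B) hold given $\widehat\delta$. If $L\to\infty$, $4^Ls\log p/\sqrt n\to0$ and $1/\widehat\sigma=O_p(1)$, then $\sqrt n\{\varphi(\widehat\Omega)-\alpha\}/\widehat\sigma\to N(0,1)$ in distribution.*

Finally, consider a path model on a known directed acyclic graph,

$$u_j=\sum_{k\to j}\Lambda_{kj}u_k+g_j(x)+\varepsilon_j,\qquad j=1,\dots,m .$$

The errors are uncorrelated and have mean zero given $x$. For a fixed $\kappa_1\ge1$, their variances range over $[\kappa_1^{-1},\kappa_1]$ and the edge coefficients range over $[-\kappa_1,\kappa_1]$. The function $g_j$ is linear and $s$-sparse for $j\in\mathcal S$, and is unrestricted otherwise. The target is the total effect $\tau=\{(I-\Lambda)^{-1}\}_{dy}$ of a node $d$ on a descendant $y$. Let $\mathcal C$ be the set of children of $d$ that equal $y$ or are ancestors of $y$.

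**Corollary 4.3.** *Assume (3.1), and (A) and (B) with $\kappa$ sufficiently large. If $d\in\mathcal S$ or $\mathcal C\subset\mathcal S$, the minimax rate for $\tau$ is $r_n$. Otherwise, $\tau$ has no uniformly consistent estimator.*

This is the identification criterion of Tian and Pearl (2002), applied with one hidden confounder shared by the non-sparse nodes. For the graph $d\to y$, it gives the known rule that either equation may be the sparse one. If the effect passes entirely through one mediator, sparsity of the mediator's equation suffices even when the treatment and outcome equations are both dense. This is the counterpart of the front-door formula (Pearl, 1995).

## Appendix A. Proofs

The constants $C$ do not depend on $n$, $L$ or the law. In Sections A.1–A.3 they depend only on $\kappa$ and $m$. We take $n$ large throughout.

### A.1. Proof of Lemma 3.1

The calculations for a single Lasso are standard (Bickel et al., 2009). Apply the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) to the unit vectors $b$ with $\|b\|_1^2\le\mu_ns$. It gives

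$$\mathrm E\sup_b\big|\|X_1b\|_n-(b'\Sigma b)^{1/2}\big|\le C\sqrt{\mu_ns\log p/n}\to0 .$$

Hence, with probability tending to one,

$$(2\kappa)^{-1}\|b\|^2\le\|X_1b\|_n^2\le2\kappa\|b\|^2\quad\text{whenever }\|b\|_1^2\le\mu_ns\|b\|^2. \tag{A.1}$$

Let $E_1$ be the error matrix of the first fold. By Bernstein's inequality and a union bound, we may also assume that $\|X_1'E_1o/n\|_\infty\le\lambda/2$ and $\|U_1o\|_n\le C$ for all unit $o$. Since $|\widehat I|\le mC_0s$, (A.1) gives $\|\widetilde Bo\|\le\sqrt{2\kappa}\|U_1o\|_n\le C$. This bound does not depend on $C_\lambda$.

Fix a unit $a\in A$ and a net point $\bar a$ within $n^{-1/2}$ of it. Then

$$\|X_1'\{U_1\bar a-X_1\beta(a)\}/n\|_\infty\le\lambda/2+Cn^{-1/2}\le\lambda. \tag{A.2}$$

Let $\Delta=\bar b(\bar a)-\beta(a)$, and let $T$ be the support of $\beta(a)$. Comparing objective values gives

$$\tfrac12\|X_1\Delta\|_n^2\le3\lambda\|\Delta_T\|_1-\lambda\|\Delta_{T^c}\|_1 .$$

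Thus $\|\Delta\|_1\le4\sqrt s\|\Delta\|$, and (A.1) gives $\|X_1\Delta\|_n^2\le72\kappa s\lambda^2$.

On the support of $\bar b(\bar a)$, the optimality conditions and (A.2) show that every entry of $X_1'X_1\Delta/n$ is at least $\lambda$ in absolute value. So any subset $J$ of this support with $|J|\le\mu_ns$ satisfies

$$\lambda^2|J|\le2\kappa\|X_1\Delta\|_n^2\le C_0s\lambda^2 .$$

The support therefore has at most $C_0s$ elements, and $\bar a$ is kept.

By maximality of the volume and Cramer's rule, $\bar a=\sum_jc_ja_j$ with $|c_j|\le1$. The vector $b^\circ=\sum_jc_j\bar b(a_j)$ is supported on $\widehat I$. The optimality conditions for the $\bar b(a_j)$, together with (A.2), give

$$\|X_1'X_1\{\beta(a)-b^\circ\}/n\|_\infty\le(2m+1)\lambda .$$

Since $\beta(a)-b^\circ$ has at most $Cs$ nonzero entries, (A.1) yields $\|X_1\{\beta(a)-b^\circ\}\|_n\le C\sqrt s\lambda$.

Let $P_{\widehat I}$ be the projection on the selected columns. Then

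$$X_1\{\beta(a)-\widetilde Ba\}=(I-P_{\widehat I})X_1\{\beta(a)-b^\circ\}-P_{\widehat I}E_1a .$$

Both terms have $\|\cdot\|_n$-norm at most $C\sqrt s\lambda$. Applying (A.1) to the $Cs$-sparse vector $\beta(a)-\widetilde Ba$ completes the proof. ∎

### A.2. The balancing fits

Write $\widetilde U=F+E$, where $F$ has rows $\{f(x_i)-\widetilde B'x_i\}'$ and $E$ has rows $e_i'$. Let $\mathcal F$ be the $\sigma$-field generated by the first two folds and $X$. Given $\mathcal F$, the $e_i$ are independent, centered and sub-Gaussian.

Given the first fold, $\widehat\xi$ and $X'F/n$ have the same mean. On the event of Lemma 3.1, their entries are averages of variables with bounded sub-exponential norms. Hence there is an event $\mathcal E\in\mathcal F$, with probability tending to one, on which the conclusion of Lemma 3.1 holds and, for all unit $o$,

$$\|(\widehat\xi-X'F/n)o\|_\infty\le\lambda,\qquad\|Fo\|_n\le C,\qquad\max_{i,j}|X_{ij}|\le C\sqrt{\log p}. \tag{A.3}$$

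On $\mathcal E$, the objective in (2.2) is coercive, so minimizers exist. Define

$$\rho_t(o)=X'\{Fo-v_t(o)\}/n,\qquad B^0=\sum_{k=1}^mb_{t_*}(\iota_k)\iota_k',\qquad g_t(o)=v_t(o)-XB^0o .$$

These quantities and $\widehat t$ are $\mathcal F$-measurable.

**Lemma A.1.** *On $\mathcal E$, the following hold for all $t\ge2\lambda$ and all unit $o,\bar o$.*

*(a) $\|\rho_t(o)\|_\infty\le t+\lambda$, $\ b_t(o)'\rho_t(o)\ge(t-\lambda)\|b_t(o)\|_1$, and $\|Fo-v_t(o)\|_n^2+t\|b_t(o)\|_1\le\|Fo\|_n^2$.*

*(b) $t\|b_t(o)\|_1\le2\langle v_t(o)-v_{4t}(o),Fo\rangle$.*

*(c) $\|v_t(o)-v_t(\bar o)\|_n^2\le C\|o-\bar o\|$.*

*(d) If $t\in\{\widehat t,4\widehat t\}$, then $\|g_t(o)\|_n^2+t\|b_t(o)\|_1+t\|B^0o\|_1\le C/L$.*

*Proof.* (a) The vector $\widehat\xi o-X'v_t(o)/n$ is $t$ times a subgradient of $\|\cdot\|_1$ at $b_t(o)$. With (A.3), this gives the first two claims. The third follows by comparing the objective with its value at zero and using $2(t-\lambda)\ge t$.

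(b) Suppress $o$. Since $X'(v_t-v_{4t})/n=\rho_{4t}-\rho_t$,

$$\langle v_t-v_{4t},Fo\rangle=\|v_t-v_{4t}\|_n^2+b_t'\rho_t+b_{4t}'(\rho_{4t}-2\rho_t).$$

By (a), this is at least $(t-\lambda)\|b_t\|_1+(2t-3\lambda)\|b_{4t}\|_1\ge t\|b_t\|_1/2$.

(c) Monotonicity of the subdifferential and (A.3) give

$$\begin{aligned}\|v_t(o)-v_t(\bar o)\|_n^2&\le\{b_t(o)-b_t(\bar o)\}'\widehat\xi(o-\bar o)\\&\le\big\{C\|v_t(o)-v_t(\bar o)\|_n+\lambda\|b_t(o)-b_t(\bar o)\|_1\big\}\|o-\bar o\|.\end{aligned}$$

The last expression in braces is bounded, by (a).

(d) Sum (b) over the $L$ penalty levels and over $o=\iota_1,\dots,\iota_m$. The right side telescopes and is bounded by (a). The choice of $t_*$ therefore gives $t_*\|B^0o\|_1\le C/L$.

The vector $\rho^0=X'(F-XB^0)o/n$ satisfies $\|\rho^0\|_\infty\le\frac32\sqrt m\,t_*=\widehat t/4$. For $t\ge\widehat t$, (a) then gives

$$\|g_t(o)\|_n^2=\{b_t(o)-B^0o\}'\{\rho^0-\rho_t(o)\}\le-\tfrac t4\|b_t(o)\|_1+2t\|B^0o\|_1 .$$

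This proves (d). ∎

For $g\in\mathbb R^n$, define the random seminorms

$$N_1(g)=\|E'g\|/\sqrt n,\qquad N_2(g)=\Big(n^{-1}\sum_i\|e_i\|^2g_i^2\Big)^{1/2}.$$

Put $\vartheta_L=\{(1+\log L)/L\}^{1/2}$.

**Lemma A.2.** *Let $\mathcal T=\{0\}\cup\{g_t(o):\|o\|=1,\ t\in\{\widehat t,4\widehat t\}\}$. Then $\sup_{g\in\mathcal T}N_k(g)=O_p(\vartheta_L)$ for $k=1,2$.*

*Proof.* Condition on $\mathcal F$ and work on $\mathcal E$. For fixed $g$, $\|N_k(g)\|_{\psi_2}\le C\|g\|_n$. For $k=1$, this is the bound for sums of independent centered sub-Gaussian variables. For $k=2$, it follows from Jensen's inequality, because $N_2(g)^2/\|g\|_n^2$ is a convex combination of the $\|e_i\|^2$. Since $|N_k(g)-N_k(\bar g)|\le N_k(g-\bar g)$, both processes have sub-Gaussian increments.

By Lemma A.1(c) and (d), $\mathcal T$ has diameter at most $CL^{-1/2}$ and is covered by $(C/\eta)^{2m}$ balls of radius $\eta$. Dudley's inequality bounds the conditional mean of the supremum by

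$$C\int_0^{CL^{-1/2}}\sqrt{\log(C/\eta)}\,d\eta\le C\vartheta_L .\qquad∎$$

### A.3. Proof of Theorem 3.1

Work on $\mathcal E$, intersected with the event that $\|Eo\|_n\le C$ for all unit $o$. Then $\sup_o\|\zeta(o)\|\le C$. Since $z(o)=g_{\widehat t}(o)-g_{4\widehat t}(o)$, Lemma A.2 gives

$$Z_n:=\sup_{\|o\|=1}\|E'z(o)\|/n=O_p(\vartheta_Ln^{-1/2}).$$

*Step 3 stops.* The matrix $M$ is always a convex combination of $n^{-2}I$ and matrices $\zeta(o)\zeta(o)'$, so $\det M\le C$. An update with $\zeta=\zeta(o_j)$ multiplies $\det M$ by

$$2^{-m}(1+\zeta'M^{-1}\zeta)\ge2^{-m}(1+4^m)\ge2 .$$

There are therefore at most $C\log n$ updates. At termination, the stopping rule and Lemma A.1(b) give

$$\widehat t\,\|b_{\widehat t}(o_j)\|_1\le2\langle z(o_j),Fo_j\rangle\le2^{m+1}\nu_j+2Z_n,\qquad j=1,\dots,m. \tag{A.4}$$

*The fit is small in sparse directions.* Take any unit $a$ and any decomposition $Fa=X\Delta+g$. Put

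$$\varrho=\widehat t\,\|\Delta\|_1+\|g\|_n+Z_n+n^{-1}.$$

By Lemma A.1(a), $\|X'z(o)/n\|_\infty\le6\widehat t$ and $\|z(o)\|_n\le C$. Hence $|\zeta(o)'a|\le C\varrho$ for every unit $o$. The convex combination property of $M$ gives

$$\nu_j|o_j'a|\le(a'Ma)^{1/2}\le C\varrho .$$

Multiplying (A.4) by $|o_j'a|$ and summing over $j$ yields $\widehat t\,\|\widehat Ba\|_1\le C\varrho$.

Let $\widehat H=F-X\widehat B$. Since $\widehat Ho_j=Fo_j-v_{\widehat t}(o_j)$, we have $\|\widehat Ho\|_n\le C$ and $\|X'\widehat Ho/n\|_\infty\le C\widehat t$ for all unit $o$. Also $\widehat Ha=X(\Delta-\widehat Ba)+g$. By Hölder's inequality,

$$\widehat t\,\|\Delta-\widehat Ba\|_1+\|\widehat H'\widehat Ha/n\|\le C\varrho. \tag{A.5}$$

For $a\in A$, take $\Delta=\beta(a)-\widetilde Ba$ and $g=0$. Lemma 3.1 and $\widehat t\le C4^L\lambda$ give

$$\varrho\le C4^Ls\log p/n+Z_n. \tag{A.6}$$

*Expansion.* Let $Q$ be the orthogonal projection on $A^\perp$. Set $\widehat D=Q\widehat H'\widehat HQ/n$, and set $\widehat D=0$ off our event. Then $\widehat D\in\mathcal D_K(A)$ for a constant $K$, and (A.5) and (A.6) bound $\|\widehat H'\widehat H/n-\widehat D\|$.

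Let $H=F-XB^0$, with rows $h_i'$. This matrix is $\mathcal F$-measurable, and

$$\widehat H-H=-\sum_jg_{\widehat t}(o_j)o_j'. \tag{A.7}$$

Lemma A.2 gives $\|E'(\widehat H-H)/n\|=O_p(\vartheta_Ln^{-1/2})$. Since $R=E+\widehat H$,

$$\widehat\Omega=\Omega+\widehat D+\frac1n\sum_i(e_ie_i'-\Omega+e_ih_i'+h_ie_i')+O_p\Big(\frac{4^Ls\log p}n+\frac{\vartheta_L}{\sqrt n}\Big). \tag{A.8}$$

The average is $O_p(n^{-1/2})$ by Chebyshev's inequality. For the terms involving $h_i$, apply it given $\mathcal F$ and use $n^{-1}\sum_i\|h_i\|^2\le C$. ∎

### A.4. Proofs of Theorem 3.2 and Corollary 3.1

*Upper bound.* Take $L=1$ and $K$ from Theorem 3.1. Round the entries of $\widehat\Omega$ to multiples of $1/n$, so that the following choice is measurable. Choose $\widehat\theta\in\Theta$ to minimize, within $1/n$, the distance from $\widehat\Omega$ to $\Omega+\mathcal D_K(A)$. Let $\widehat\tau$ be its target. This distance is $O_p(r_n)$ at the true $\theta$, and hence also at $\widehat\theta$. Part (i) follows from the triangle inequality and the definition of $\omega_K$.

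For the lower bound, we show that observed controls can imitate any admissible hidden confounder. The $\chi^2$ calculation below is a multivariate form of those in Cai and Guo (2017) and Verzelen and Gassiat (2018). Write $N=3n$.

**Lemma A.3.** *Let $p\ge4n$ and fix $K,\kappa_0,c_0$. There are $\kappa$ and $c_1>0$ with the following property. Let $\kappa_0^{-1}I\preceq\Omega\preceq\kappa_0I$ and $D\in\mathcal D_K(A)$. Suppose either that $\Pi=0$, or that $s\le p^{1/2-c_0}$ and $0\preceq\Pi\preceq c_1(s\log p/n)I$.*

*Then some prior on Gaussian laws in $\mathcal P_n(\Omega,A;\kappa)$ gives a mixture law of the sample that is, uniformly, within $o(1)$ in total variation of the following law. The $u_i$ are independent $N(0,\Omega+D+\Pi)$ vectors. They are independent of the design matrix, whose law does not depend on $(\Omega,A,D,\Pi)$. If $p/n^2\to\infty$, the prior can be supported on laws with $\Sigma=I_p$.*

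*Proof.* Split $x$ into independent blocks $x^{(1)}$ and $x^{(2)}$, of sizes $p_1=\lceil4p/5\rceil$ and $p-p_1$. We use independent priors for the two blocks.

*The sparse block produces $\Pi$.* Let $x^{(2)}\sim N(0,I)$ and $u^\circ=B'x^{(2)}+e$, where $e\sim N(0,\Omega)$ is independent of $x$. Write the spectral decomposition as $\Pi=\sum_{l=1}^m\pi_l\pi_l'$. Choose $m$ disjoint groups of $p_2=\lfloor(p-p_1)/m\rfloor$ coordinates, and put $k=\lfloor s/m\rfloor$.

Independently for each $l$, let $b_l$ have entries $\pm k^{-1/2}$, with independent fair signs, on a uniformly chosen $k$-subset of the $l$th group. Put $B=\sum_lb_l\pi_l'$. Then $B'B=\Pi$, and $B$ has at most $s$ nonzero rows.

Let $P_B$ be the law of $(x^{(2)},u^\circ)$, and let $P_0$ be the product of its two marginals. Put $G=\Omega+\Pi$. For an independent copy $\bar B$ of $B$, Gaussian integration gives

$$\int\frac{dP_B\,dP_{\bar B}}{dP_0}=\det\big(I-G^{-1/2}B'\bar BG^{-1/2}\big)^{-1},\qquad B'\bar B=\sum_l(b_l'\bar b_l)\pi_l\pi_l' .$$

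Since $-\Pi\preceq B'\bar B\preceq\Pi$ and $\Omega\succeq\kappa_0^{-1}I$, the eigenvalues of $G^{-1/2}B'\bar BG^{-1/2}$ are at most a constant smaller than one in absolute value. The $\chi^2$ divergence of the mixture of $P_B^{\otimes N}$ from $P_0^{\otimes N}$ therefore satisfies

$$1+\chi^2\le\prod_{l=1}^m\mathrm E\exp\{CN\|\Pi\|\,|b_l'\bar b_l|\}. \tag{A.9}$$

If $\Pi=0$, the divergence is zero. Otherwise, $|b_l'\bar b_l|\le J/k$, where the overlap $J$ of the two supports is hypergeometric. For small $c_1$, we have $CN\|\Pi\|/k\le c_0\log p$. Comparison with the binomial distribution bounds each factor in (A.9) by

$$\mathrm E\,p^{c_0J}\le(1+kp^{c_0}/p_2)^k\le\exp(Cp^{-c_0})\to1 .$$

Thus, up to $o(1)$ in total variation, the $u_i^\circ$ are independent $N(0,\Omega+\Pi)$ vectors, independent of the second block.

*The dense block produces $D$ when $p/n^2\to\infty$.* Let $x^{(1)}\sim N(0,I)$ and $u=B_1'x^{(1)}+u^\circ$. Construct $B_1$ like $B$, with $D$ in place of $\Pi$, but let each $b_l$ fill a whole group of $k=\lfloor p_1/m\rfloor$ coordinates. Then $B_1a=0$ for $a\in A$.

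After making the replacement just obtained, apply (A.9) with $(\Omega+\Pi,D)$ in place of $(\Omega,\Pi)$. Now $Nb_l'\bar b_l$ is sub-Gaussian with variance proxy $N^2/k\to0$, so the divergence again tends to zero.

*The dense block produces $D$ when $p\ge4n$.* Draw $V$ uniformly from the $p_1\times m$ matrices with orthonormal columns. For $\eta\in(0,1)$ and independent $g\sim N(0,I_{p_1})$ and $h\sim N(0,I_m)$, put

$$x^{(1)}=(I-VV')g+\eta Vh,\qquad u=D^{1/2}h+u^\circ .$$

Here $h=V'x^{(1)}/\eta$ is a linear function of the controls, and $a'D^{1/2}=0$ for $a\in A$.

Let $X^{(1)}$ and $H^{(1)}$ be the sample matrices of $x^{(1)}$ and $h$. After mixing over $V$, and given $H^{(1)}$, the law of $X^{(1)}$ is invariant under right multiplication by orthogonal matrices. It is therefore the image, under a fixed Markov kernel, of the law of

$$X^{(1)}X^{(1)\prime}=W+\eta^2H^{(1)}H^{(1)\prime}.$$

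The matrix $W$ is $N\times N$ Wishart with $p_1-m\ge N$ degrees of freedom, and is independent of $H^{(1)}$. It has a Lebesgue density, and translation is continuous in $L^1$. So, for fixed $n$, the law of $(X^{(1)},H^{(1)})$ converges in total variation as $\eta\to0$ to its law at $\eta=0$, under which the two matrices are independent. Choose $\eta$ so that the distance is at most $1/n$.

With prior probability tending to one, every row of $V$ has squared norm at most $C\log p/n$. Restricting the prior to this event changes the mixture by $o(1)$. The covariance of $x^{(1)}$ is $I-(1-\eta^2)VV'$. For $b$ in the cone of (A), with first block $b^{(1)}$,

$$\|V'b^{(1)}\|^2\le C(\mu_ns\log p/n)\|b\|^2\le\|b\|^2/2 .$$

Hence (A) holds.

In both constructions, $\mathrm{Var}(u\mid x)=\Omega$ and $\mathrm{Var}\{f(x)\}=D+\Pi$, so (B) holds for large $\kappa$. For $a\in A$ we have $a'f(x)=x^{(2)\prime}Ba$, so (C) holds. ∎

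*Lower bound.* We may assume that $\omega:=\omega_K(cr_n)>0$. Choose $\theta_k\in\Theta$ and $D_k\in\mathcal D_K(A_k)$ with $|\tau_1-\tau_2|>2\omega/3$, such that $\Gamma_k=\Omega_k+D_k$ satisfy $\|\Gamma_1-\Gamma_2\|\le cr_n$.

If $s\log p\le\sqrt n$, apply Lemma A.3 twice with $\Pi=0$. By Pinsker's inequality, the two mixtures are within $C\sqrt N\|\Gamma_1-\Gamma_2\|+o(1)\le1/3$ in total variation, for small $c$.

Otherwise $r_n\le2s\log p/n$. Let $\Pi_1$ and $\Pi_2$ be the positive and negative parts of $\Gamma_2-\Gamma_1$, so that $\Gamma_1+\Pi_1=\Gamma_2+\Pi_2$. For $c\le c_1/2$, Lemma A.3 gives two mixtures within $o(1)$ of each other.

The events $\{|\widehat\tau-\tau_k|<\omega/3\}$, $k=1,2$, are disjoint. In both cases, therefore, the two error probabilities sum to at least $2/3$. This proves (ii). ∎

*Proof of Corollary 3.1.* By compactness, $\omega_K(r)\downarrow\omega_K(0)$ as $r\downarrow0$. Apply the two parts of Theorem 3.2. ∎

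### A.5. Proof of Theorem 3.3

Put $D_0=QH'HQ/n$. By (A.7) and Lemma A.1(d), $\|\widehat D-D_0\|=o_p(1)$. With probability tending to one, $\widehat\Omega$, $\Omega+\widehat D$, $\Omega+D_0$ and the segments between them lie in a fixed compact subset of $\mathcal O$.

Let $\widehat\Phi,\Phi,\Phi_0$ be the gradients of $\varphi$ at these three points. Set $\Phi_0=0$ if $\Omega+D_0$ is outside that compact set. Then $\Phi_0$ is bounded and $\mathcal F$-measurable, and

$$\|\widehat\Phi-\Phi\|=O_p(n^{-1/2}),\qquad\|\Phi-\Phi_0\|=o_p(1).$$

By (D), $\varphi(\Omega+\widehat D)=\tau$, and both $\Phi$ and $\Phi_0$ are orthogonal to $\mathcal L$ in the trace inner product. In particular $Q\Phi Q=0$. A Taylor expansion and (A.8) give

$$\sqrt n\{\varphi(\widehat\Omega)-\tau\}=n^{-1/2}\sum_i\psi_i+o_p(1),\qquad\psi_i=e_i'\Phi_0e_i+2h_i'\Phi_0e_i-\mathrm{tr}(\Phi_0\Omega).$$

Given $\mathcal F$, the $\psi_i$ are independent. They are centered because $\Omega(x_i)-\Omega\in\mathcal L$. Put $\sigma_n^2=n^{-1}\sum_i\mathrm E(\psi_i^2\mid\mathcal F)$, which is $O_p(1)$.

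Let $\widehat h_i'$ be the rows of $\widehat H$. The rows of $F$ are sub-Gaussian given the first fold. So (A.3) and Lemma A.1(d) give

$$\max_i(\|h_i\|+\|\widehat h_i\|)=O_p\big\{\sqrt{\log n}+\sqrt{\log p}/(L\lambda)\big\}=o_p(\sqrt n).$$

The mean squares of $\|h_i\|$ and $\|\widehat h_i\|$ are bounded, so

$$n^{-2}\sum_i(\|h_i\|^4+\|\widehat h_i\|^4)=o_p(1). \tag{A.10}$$

It follows that $n^{-2}\sum_i\mathrm E(\psi_i^4\mid\mathcal F)=o_p(1)$. Consequently, the sample variance of the $\psi_i$ is $\sigma_n^2+o_p(1)$.

Next, $R_i'\widehat\Phi R_i-\mathrm{tr}(\Phi_0\Omega)-\psi_i$ equals

$$e_i'(\widehat\Phi-\Phi_0)(e_i+2h_i)+2e_i'\widehat\Phi(\widehat h_i-h_i)+\widehat h_i'(\widehat\Phi-\Phi)\widehat h_i+\widehat h_i'\Phi\widehat h_i .$$

Each term has empirical mean square $o_p(1)$. For the first, use $\|\widehat\Phi-\Phi_0\|=o_p(1)$ and Markov's inequality given $\mathcal F$. For the second, use (A.7) and Lemma A.2 with $k=2$. For the third, use (A.10).

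For the fourth, $Q\Phi Q=0$ gives $|\widehat h_i'\Phi\widehat h_i|\le C\|\widehat h_i\|\,\|(I-Q)\widehat h_i\|$. By (A.3), (A.5) and (A.6), uniformly over unit $a\in A$,

$$\max_i|a'\widehat h_i|\le C\sqrt{\log p}\,\|\Delta-\widehat Ba\|_1\le C\sqrt{\log p}\,\varrho/\lambda=o_p(1).$$

This handles the fourth term.

Thus $\widehat\sigma=\sigma_n+o_p(1)$, and so $1/\sigma_n=O_p(1)$. Lyapunov's central limit theorem, applied given $\mathcal F$, completes the proof. ∎

### A.6. Proofs for Section 4

*Proof of Corollary 4.1.* Let $A$ be the span of the directions in the pattern.

(i) It suffices to show that $\omega_3(0)\ge1/2$ for the three maximal patterns.

For $\{\mathsf S\}$, let $\alpha\in\{0,1\}$, $h=(\alpha,1,1)'$ and $\Omega=4I-hh'$. The treatment effect is $\alpha$, and $h'a_{\mathsf S}=0$. The matrix $\Omega+hh'=4I$ is the same for both values of $\alpha$.

For the other two patterns, take

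$$\Omega_1=\begin{pmatrix}3&1&1\\1&2&1\\1&1&1\end{pmatrix},\qquad D_1=hh',\qquad\Omega_2=\Omega_1+hh',\qquad D_2=0 .$$

At $\Omega_1$ we have $\alpha=\delta=1$. For $\{\mathsf Y,\mathsf F\}$, the vector $h=(0,1,1)'$ is orthogonal to $A_1$, and the effect at $\Omega_2$ is $1/2$. For $\{\mathsf D,\mathsf R\}$, the vector $h=(1,0,1)'$ is orthogonal to $A_1$, and the effect at $\Omega_2$ is $2$. All the partial covariance matrices used satisfy the bounds with $\kappa_0=10$.

(ii) Every remaining pattern contains $\mathsf W$ or one of the eight pairs listed below. Since $\delta\ne0$ and $a_{\mathsf R}=a_{\mathsf S}+\alpha a_{\mathsf F}$, one of four cases occurs. Let $\Gamma=\Omega+D$ with $D\in\mathcal D_K(A)$.

1. $A$ contains $(0,0,1)'$. This covers $\mathsf W$, $\mathsf{DF}$, and $\mathsf{YR}$ with $\alpha\ne0$. Then $\Gamma_{yw}=\Omega_{yw}$ and $\Gamma_{dw}=\Omega_{dw}$.
2. $A$ contains $(1,0,0)'$ and $(0,1,0)'$. This covers $\mathsf{YD}$, $\mathsf{DS}$, and $\mathsf{YS}$ with $\alpha\ne0$. The same equalities hold.
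3. $A$ contains $a_{\mathsf S}$ and $a_{\mathsf F}$. This covers $\mathsf{SF}$, $\mathsf{FR}$, and $\mathsf{SR}$ with $\alpha\ne0$. Then $\Gamma_{yw}=\alpha\Gamma_{dw}$ and $|\Gamma_{dw}|=|\delta|\Gamma_{ww}\ge|\Omega_{dw}|$.
4. $\alpha=0$ and $A$ contains $(1,0,0)'$. This covers the rest, and $\Gamma_{yw}=0$.

In every case $\alpha=\Gamma_{yw}\Gamma_{dw}/\max(\Gamma_{dw}^2,\kappa_0^{-2})$. This function is Lipschitz on bounded sets, so Theorem 3.1 gives the rate.

Finally, perturb the $(y,w)$ and $(w,y)$ entries of $\Omega_1$, with $D_1=D_2=0$. This shows that $\omega_K(r)\ge r$ for small $r$, so Theorem 3.2(ii) gives optimality. ∎

*Proof of Corollary 4.2.* Condition on $\widehat\delta$. Condition (C) holds with $A$ spanned by $(1,-\alpha,0)'$. Since $\mathrm{Cov}(\varepsilon,w'\widehat\delta\mid x)=0$, Condition (D) holds with $\mathcal O=\{\Gamma:\Gamma_{23}\ne0\}$ and $\mathcal L=\{\Gamma:\Gamma_{13}=\alpha\Gamma_{23}\}$. By Theorem 3.1, $\widehat\Omega$ is bounded with probability tending to one. It remains to bound $\widehat\Omega_{23}$ away from zero.

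Take $a=(0,1,-1)'/\sqrt2$. Then $Fa=X\Delta+g$, where

$$\Delta=\gamma/\sqrt2-\widetilde Ba,\qquad g_i=\mathrm E(w\mid x_i)'(\delta-\widehat\delta)/\sqrt2 .$$

We have $\|g\|_n=o_p(1)$. Conditions (A) and (B) bound $\|\gamma\|$, so $\|\Delta\|_1\le C\sqrt s$ and $\widehat t\,\|\Delta\|_1=o_p(1)$. Thus (A.5) gives $\widehat\Omega a=\Omega a+o_p(1)$.

Since $\Omega_{23}-\Omega_{33}=o_p(1)$, we obtain $\widehat\Omega_{23}=\widehat\Omega_{33}+o_p(1)$. By Theorem 3.1,

$$\widehat\Omega_{33}\ge\Omega_{33}-o_p(1)=\mathrm E\,\mathrm{Var}(w'\delta\mid x)-o_p(1).$$

Theorem 3.3 now applies. ∎

*Proof of Corollary 4.3.* Here $A$ is spanned by the vectors $(I-\Lambda)\iota_j$, $j\in\mathcal S$, and its elements are $ms$-sparse. Let $\Psi$ be the diagonal error covariance. For $D\in\mathcal D_K(A)$, the matrix $\Gamma=\Omega+D$ is the covariance of the same path model without controls, with error covariance $\Psi+(I-\Lambda)'D(I-\Lambda)$. In that model, the error of each node in $\mathcal S$ is uncorrelated with all other errors.

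For $j\in\mathcal S$, regressing $u_j$ on its parents under $\Gamma$ therefore returns the coefficients $\Lambda_{kj}$, and the residual is the error of node $j$. Regressing $y$ on this residual returns the total effect $\tau_j$ of $j$ on $y$, with $\tau_y=1$. These coefficients are smooth functions of the positive definite matrix $\Gamma$.

If $d\in\mathcal S$, use $\tau=\tau_d$. If $\mathcal C\subset\mathcal S$, use $\tau=\sum_{j\in\mathcal C}\Lambda_{dj}\tau_j$. In either case $\omega_K(r)\le Cr$.

For the lower bounds, take a directed path $d\to j\to\cdots\to y$. Give its first edge the coefficient $\tau\in[0,1]$, its other edges the coefficient one, and all remaining edges the coefficient zero. Take $\Psi=I$. The total effect is $\tau$, and varying it with $D=0$ shows that $\omega_K(r)\ge cr$ for small $r$.

If the criterion fails, the path can be chosen with $d,j\notin\mathcal S$. For both $\tau=0$ and $\tau=1$, the covariance of $(u_d,u_j)$ without controls is at most $3I_2$. Add a positive semidefinite matrix to the covariance of $(\varepsilon_d,\varepsilon_j)$ so that the covariance of $(u_d,u_j)$ becomes $3I_2$. The resulting $D$ annihilates $A$. All other equations coincide for the two values of $\tau$, so the two matrices $\Gamma$ are equal. Hence $\omega_K(0)\ge1$ for large $K$. Theorem 3.2 gives both conclusions. ∎

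## References

Awerbuch, B., Kleinberg, R., 2008. Online linear optimization and adaptive routing. J. Comput. System Sci. 74, 97–114.

Belloni, A., Chen, D., Chernozhukov, V., Hansen, C., 2012. Sparse models and methods for optimal instruments with an application to eminent domain. Econometrica 80, 2369–2429.

Belloni, A., Chernozhukov, V., Hansen, C., 2014. Inference on treatment effects after selection among high-dimensional controls. Rev. Econom. Stud. 81, 608–650.

Bickel, P.J., Ritov, Y., Tsybakov, A.B., 2009. Simultaneous analysis of Lasso and Dantzig selector. Ann. Statist. 37, 1705–1732.

Bradic, J., Chernozhukov, V., Newey, W.K., Zhu, Y., 2019. Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Bradic, J., Fan, J., Zhu, Y., 2022. Testability of high-dimensional linear models with nonsparse structures. Ann. Statist. 50, 615–639.

Cai, T.T., Guo, Z., 2017. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. Ann. Statist. 45, 615–646.

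Chernozhukov, V., Hansen, C., Spindler, M., 2015. Post-selection and post-regularization inference in linear models with many controls and instruments. Amer. Econ. Rev.: Pap. Proc. 105, 486–490.

Chernozhukov, V., Newey, W.K., Singh, R., 2022. Automatic debiased machine learning of causal and structural effects. Econometrica 90, 967–1027.

Donoho, D.L., Liu, R.C., 1991. Geometrizing rates of convergence, II. Ann. Statist. 19, 633–667.

Foygel, R., Draisma, J., Drton, M., 2012. Half-trek criterion for generic identifiability of linear structural equation models. Ann. Statist. 40, 1682–1713.

Javanmard, A., Montanari, A., 2014. Confidence intervals and hypothesis testing for high-dimensional regression. J. Mach. Learn. Res. 15, 2869–2909.

Khachiyan, L.G., 1996. Rounding of polytopes in the real number model of computation. Math. Oper. Res. 21, 307–320.

Kolesár, M., Müller, U.K., Roelsgaard, S.T., 2023. The fragility of sparsity. arXiv:2311.02299.

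Mareis, L., Sturma, N., Drton, M., 2026. Semiparametric inference for half-trek estimators in linear structural equation models. arXiv:2606.26931.

Pearl, J., 1995. Causal diagrams for empirical research. Biometrika 82, 669–688.

Robins, J.M., Ritov, Y., 1997. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Stat. Med. 16, 285–319.

Tian, J., Pearl, J., 2002. A general identification condition for causal effects. In: Proceedings of the Eighteenth National Conference on Artificial Intelligence, 567–573.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press, Cambridge.

Verzelen, N., Gassiat, E., 2018. Adaptive estimation of high-dimensional signal-to-noise ratios. Bernoulli 24, 3683–3710.

Zhong, W., Gao, Y., Zhou, W., Fan, Q., 2021. Endogenous treatment effect estimation using high-dimensional instruments and double selection. Statist. Probab. Lett. 169, 108967.
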